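# DISTRIBUTED LEARNING WITH RANDOM FEATURES IN NEAR-OPTIMAL MEMORY: ONE-PASS BOUNDS AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much memory a machine needs in distributed kernel regression with random features. Liu, Liu and Wang (2021) showed that averaging local ridge estimators attains the minimax rate $n^{-2r/(2r+\gamma)}$ when each machine stores its whole local feature matrix. Under the same source and capacity conditions, with $2r+\gamma>1$, we attain this rate in probability while reading each sample once and keeping only $\tilde{\mathcal O}(d)$ words on every machine. Here $d\asymp n^{\gamma/(2r+\gamma)}$ is the bound on the effective dimension. The smallest earlier bound we know for arbitrary input distributions is $\tilde{\mathcal O}(\min\{d^2,M\})$, where $M$ is the usual number of random features. The predictor alone needs $\Omega(d)$ bits, so our memory exponent is optimal. Each machine also communicates only $\tilde{\mathcal O}(d)$ words, and with at most logarithmically many rounds it spends $\tilde{\mathcal O}(d)$ time per sample. The main tool is a streaming procedure that selects features by their leverage scores without forming a matrix.

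## 1 INTRODUCTION

Kernel ridge regression (KRR) has optimal statistical guarantees (Caponnetto & De Vito, 2007), but its kernel matrix is too large to store when the sample size $n$ is large. Divide-and-conquer (Zhang et al., 2015) reduces the number of samples on a machine, and random features (Rahimi & Recht, 2007) reduce the dimension of the model.

Liu et al. (2021) analyzed the combination of the two, called DKRR-RF. In their basic setting it attains the rate $n^{-1/2}$ in expectation on $\sqrt n$ machines, each using $\mathcal O(n)$ memory and $\mathcal O(n^{1.5})$ time. Their bounds in probability allow fewer machines. They also obtain fast rates under source and capacity conditions with exponents $r$ and $\gamma$. These easier problems can, however, require more memory. For $r=\gamma=1/2$, a machine stores $n^{4/3}$ numbers, although the effective dimension is at most of order $n^{1/3}$.

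This paper closes that gap and makes three contributions. First, for $r\le1/2$, we give a one-pass algorithm that attains the optimal rate in probability with one broadcast and one aggregation. Its memory, message length and time per sample are all nearly linear in the effective dimension. Second, we obtain the same memory and message length for $1/2<r\le1$, and give a communication strategy that also preserves the time bound. Finally, we show that the memory bound is optimal up to logarithms. In the example above, the memory falls to $\tilde{\mathcal O}(n^{1/3})$; the best earlier bound we know, distributed or not, is $\tilde{\mathcal O}(n^{2/3})$.

**Related Work**

*Distributed learning.* Optimal rates for averaging were proved by Zhang et al. (2015) and Lin et al. (2017) for KRR, and by Lin & Cevher (2020) for stochastic gradient and spectral methods. Lin et al. (2020) gave bounds in probability and a Newton-type communication strategy, which Liu et al. (2021) adapted to random features. Li et al. (2023) extended the bound in expectation to $r<1/2$. In the white noise model, Zhu & Lafferty (2018) showed that one-shot protocols need messages about as long as the effective dimension.

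*Random features.* The standard feature count is due to Rudi & Rosasco (2017); Wang (2026) obtains the same count under weaker conditions. Stochastic gradient descent (SGD) needs memory only linear in this count (Carratino et al., 2018). Sampling by leverage scores reduces the count (Bach, 2017), but the scores depend on the unknown input distribution. The fast leverage samplers for Nyström centers (Calandriello et al., 2017; Rudi et al., 2018) store a Gram matrix, so their memory is quadratic in the effective dimension. Zhang & Simon (2022) attain nearly minimal memory on Sobolev ellipsoids, where a suitable ordered basis is known in advance. In our setting the basis has to be learned within the same memory.

## 2 BACKGROUND

The sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $\rho$ and split into subsets $\mathcal D_1,\dots,\mathcal D_m$ of equal size. We write $\rho_{\mathcal X}$ for the input distribution, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$, and $f_\rho$ for the regression function. The kernel is
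$$K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,d\varrho(\omega),$$
where $\varrho$ is a probability measure. Its reproducing kernel Hilbert space is $\mathcal H_K$, and its integral operator on $L^2(\rho_{\mathcal X})$ is $L_K$. All Hilbert spaces are separable. Features and outputs are bounded, and we rescale them so that $|\psi|\le1$ and $|y|\le1$.

**Assumption 1.** For some $c_0\ge1$ and $\gamma\in[0,1]$, we have $\mathcal N(t):=\operatorname{Tr}(L_K(L_K+tI)^{-1})\le c_0t^{-\gamma}$ for all $t>0$.

**Assumption 2.** For some $r\in(0,1]$, we have $f_\rho=L_K^rg$ with $\|g\|_\rho\le R$.

The *basic setting* is $r=1/2$, $\gamma=1$. It requires only $f_\rho\in\mathcal H_K$.

**Distributed KRR with Random Features (DKRR-RF).** Each machine solves a ridge problem on the same $M$ features drawn from $\varrho$, and the solutions are averaged. For $r\in[1/2,1]$, take
$$\lambda=n^{-\frac1{2r+\gamma}},\qquad M\asymp\lambda^{-1-\gamma(2r-1)}.\tag{1}$$
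Theorems 4–6 of Liu et al. (2021) give squared error $\mathcal O(\lambda^{2r})$ in three cases: in expectation for $m\lesssim n\lambda$, in probability for $m\lesssim(n\lambda)^{1/2}$, and in probability after $p$ communication rounds for $m\lesssim(n\lambda)^{(p+1)/(p+2)}$. Their Theorems 1–3 specialize these to the basic setting. A machine uses $\mathcal O(Mn/m)$ space and $\mathcal O(M^3+M^2n/m)$ time.

**Cost model.** Each machine reads its samples once, in order, and everything it retains counts as memory. A *word* holds one number or one point of $\mathcal X$ or $\Omega$. An arithmetic operation, a draw from $\varrho$ and an evaluation of $\psi$ each take unit time. For a confidence parameter $\delta\in(0,1)$, put $\Lambda=\log(en/\delta)$. The notation $\tilde{\mathcal O}$ hides powers of $\Lambda$. Appendix F shows that numbers of $\mathcal O(\Lambda^2)$ bits suffice.

## 3 DISTRIBUTED STREAMING LEARNING WITH RANDOM FEATURES (DSL-RF)

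Given $\lambda\in(0,1]$ and a small absolute constant $\kappa\le1/2$, fixed in Appendix D, set
$$T=\Big\lceil\frac1{\kappa\lambda}\Big\rceil,\quad\mu=\frac1T,\quad d=\lceil c_0\mu^{-\gamma}\rceil,\quad G=\lceil8\log(4/\delta)\rceil,\quad p=\lceil2\log_2n\rceil.$$

**Motivation.** Once $\tilde{\mathcal O}(d)$ good features are known, SGD on them needs little memory. The difficulty is to find them. We do so by repeatedly discarding a constant fraction of a small buffer of features. For this purpose, leverage scores are needed only to a coarse *additive* accuracy, which can be obtained by running SGD from random signs. Most buffers carry little total weight and need only a few SGD steps.

Algorithm 1 states the procedure for any function $\chi:\mathcal U\times\mathcal V\to[-1,1]$ and distributions $P$ on $\mathcal U$ and $Q$ on $\mathcal V$. The constants $C_1,C_2,C_3$ are absolute and are chosen sufficiently large, in this order.

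> **Algorithm 1** THIN$(P,Q,d)$
>
> Let $M_0=2^h$ be the least power of two that is at least $C_1\Lambda/\mu$. Set $\theta=1/(C_2\Lambda^3)$, $k=4\lceil5d/\theta\rceil$ and $J=\lceil C_3\Lambda/\theta^2\rceil$.
>
> Keep buffers $0,\dots,h$. An item in buffer $l$ has weight $a_l=2^l/M_0$. Insert $M_0$ independent draws from $Q$ into buffer 0, one at a time. Whenever a buffer $l$ holds $k$ items $v_1,\dots,v_k$, *compact* it as follows.
>
> 1. Put $\varphi(u)=k^{-1/2}(\chi(u,v_i))_{i\le k}$ and $T_l=\lceil ka_l/\mu\rceil$.
> 2. Draw $s$ uniformly from $\{\pm1\}^k$ and set $w=s$. For $T_l$ fresh draws $u\sim P$, update $w\leftarrow w-(\varphi(u)^\top w)\varphi(u)$.
> 3. Let $\hat\tau_i$ be the average of $1-s_iw_i$ over $J$ independent repetitions of step 2.
> 4. Remove the $k/2$ items with the smallest $\hat\tau_i$ and pair them. From each pair, insert one item, chosen by a fair coin, into buffer $l+1$.
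>
> **Output:** the probability measure $\hat Q$ formed by the remaining items and their weights.

**Set-up.** The first machine acts as the global machine. It calls THIN twice with $\chi=\psi$, exchanging the roles of the two arguments and using fresh inputs each time:
$$\hat\varrho=\mathrm{THIN}(\rho_{\mathcal X},\varrho,d),\qquad\hat\rho=\mathrm{THIN}\big(\tfrac12(\varrho+\hat\varrho),\rho_{\mathcal X},11d\big).$$
Write $\hat\varrho=\sum_i\pi_i\delta_{\omega_i}$ and $\hat\rho=\sum_i\pi_i'\delta_{x_i'}$. We call the $x_i'$ *centers*. Define
$$\phi(x)=\big(\sqrt{\pi_i}\,\psi(x,\omega_i)\big)_i,\quad Sw=w^\top\phi(\cdot),\quad z(\omega)=\big(\sqrt{\pi'_i}\,\psi(x_i',\omega)\big)_i,\quad Vf=\big(\sqrt{\pi_i'}\,f(x_i')\big)_i.$$
Both $\phi$ and $z$ have norm at most one. The weighted kernel matrix of the centers is $\mathbf K=\mathbb E_{\omega\sim\varrho}[z(\omega)z(\omega)^\top]$. It is never formed. A vector $\alpha$ represents the function
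$$f_\alpha=\sum_i\alpha_i\sqrt{\pi_i'}\,K(x_i',\cdot)=\mathbb E_{\omega\sim\varrho}\big[\alpha^\top z(\omega)\,\psi(\cdot,\omega)\big].\tag{2}$$

**Subroutines.** $\mathrm{FIT}_B$ takes $B$ blocks of $T$ fresh samples with labels $\tilde y$. On each block it starts from $w_0=0$ and runs
$$w_t=w_{t-1}+\tfrac12\big(\tilde y_t-w_{t-1}^\top\phi(x_t)\big)\phi(x_t).\tag{3}$$
It returns the average of $T^{-1}\sum_{t<T}w_t$ over the blocks.

$\mathrm{SOLVE}(c)$ starts from $\beta_0=0$, draws fresh $\omega_t\sim\varrho$, and runs
$$\beta_t=\beta_{t-1}-\tfrac12\big[(z(\omega_t)^\top\beta_{t-1})z(\omega_t)+\lambda\beta_{t-1}-c\big].\tag{4}$$
It returns $T^{-1}\sum_{t<T}\beta_t$.

The *median* of $G$ candidates, in a given norm, is the candidate at which the smallest ball containing more than half of the candidates is centered.

**Refinement for $r>1/2$.** The selected features guarantee squared approximation error of order $\lambda$, whereas we now need $\lambda^{2r}$. We therefore use them only to fit residuals, and transfer each fit to the centers. A *step with $B$ blocks* maps $\alpha$ to $\alpha^+$ by
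$$\tilde y=y-\frac1q\sum_{i=1}^q\alpha^\top z(\omega_i')\,\psi(x,\omega_i'),\qquad w=\mathrm{FIT}_B,\qquad\alpha^+=\alpha+\mathrm{SOLVE}(VSw-\lambda\alpha).\tag{5}$$
Here $q=\lceil d/B\rceil$, and the $\omega_i'\sim\varrho$ are drawn afresh for every sample. If $K$ can be evaluated, one may use $\tilde y=y-f_\alpha(x)$ instead.

A *run of width $B$* performs $p$ steps from $\alpha=0$. Step $t$ uses $B_t=B\lceil p(2/3)^{p-t}\rceil$ blocks, so a run reads at most $4BpT$ samples.

> **Algorithm 2** DSL-RF and its version with communications, DSL-RF-CM
>
> Perform the set-up and broadcast $\hat\varrho$.
>
> **If $r\le1/2$:**
> 1. Compute $G$ candidates by $\mathrm{FIT}_B$ on disjoint data, with $\tilde y=y$ and $B=\lfloor n/(4GT)\rfloor$.
> 2. Take their median $\hat w$ in the norm $(\|VSw\|^2+2\mu\|w\|^2)^{1/2}$. **Output** $\hat f=S\hat w$.
>
> **If $r>1/2$:**
> 1. Broadcast $\hat\rho$ and put $U=\lfloor n/(16GpT)\rfloor$.
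> 2. Compute $G$ candidates on disjoint data. In DSL-RF, a candidate is the average of $U$ local runs of width 1. In DSL-RF-CM, it is one run of width $U$, whose blocks are spread over the machines.
> 3. Let $\hat{\mathbf K}$ be the average of $z(\omega)z(\omega)^\top$ over $\lceil C_3\Lambda/\lambda\rceil$ fresh draws. Take the median $\hat\alpha$ in the norm $\|(\hat{\mathbf K}+\lambda I)\alpha\|$. **Output** $\hat f=f_{\hat\alpha}$.

**Complexity analysis.** Let $n_0=\lceil C_*\Lambda^8/\lambda\rceil$ for a large absolute constant $C_*$, and assume $n\ge n_0$.

*Allocation.* If $n/m<n_0$, group the machines into equal teams holding between $n_0$ and $2n_0$ samples. These teams cover at least half of the data. A team acts as one machine: each member passes its state to the next when its samples run out. Deal the blocks, or the local runs, cyclically among the machines or teams. They use at most $n/4$ samples in total. The set-up reads $\mathcal O(\Lambda^8/\lambda)$ inputs (Proposition 1), so the set-up and one further block or local run fit into $n_0/2$ samples. Thus no sample is needed twice.

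*Space.* Both measures have $\tilde{\mathcal O}(d)$ atoms. A machine keeps these atoms and $\mathcal O(G)$ vectors of length $\tilde{\mathcal O}(d)$. It computes $VSw$ one center at a time and $\hat{\mathbf K}\alpha$ one draw at a time. The space is therefore $\tilde{\mathcal O}(d)$ on every machine, including the global one.

*Communication.* Broadcasts and sums use a binary tree, so each machine exchanges $\tilde{\mathcal O}(d)$ words. Apart from hand-overs within teams, DSL-RF uses one broadcast and one aggregation. DSL-RF-CM uses $\mathcal O(\log n)$ of each.

*Time.* The set-up and the median take time $\tilde{\mathcal O}(d/\lambda)$. So do each call of SOLVE and each product $VSw$, since $d=\mathcal O(1/\lambda)$. A sample costs $\tilde{\mathcal O}(d)$ when $r\le1/2$, and $\tilde{\mathcal O}(qd)$ in (5). Always $q\le d$. In DSL-RF-CM with $\lambda\ge n^{-1/(2r+\gamma)}$, we have $q\le1+32GpTd/n=\mathcal O(\Lambda^2)$.

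## 4 THEORETICAL ANALYSIS

Throughout this section, Assumptions 1 and 2 hold, $C$ depends only on $c_0$ and $R$, and
$$n^{-\frac1{2r+\gamma}}\le\lambda\le1,\qquad n\lambda\ge C_*\Lambda^8.\tag{6}$$
If $2r+\gamma>1$, the choice $\lambda=n^{-1/(2r+\gamma)}$ satisfies (6) for all sufficiently large $n$. Then $\lambda^{2r}$ is the minimax rate and $d\asymp n^{\gamma/(2r+\gamma)}$.

### 4.1 Optimal Learning Rates for $r\le1/2$

**Theorem 1.** *Let $0<r\le1/2$. For any number of machines, with probability at least $1-\delta$, DSL-RF satisfies*
$$\|\hat f-f_\rho\|_\rho^2\le C\lambda^{2r}\log(4/\delta).$$
*It reads each sample at most once. Every machine stores and communicates $\tilde{\mathcal O}(d)$ words, and the parallel running time is $\tilde{\mathcal O}(d(n/m+1/\lambda))$.*

For $m\lesssim n\lambda$, the time is $\tilde{\mathcal O}(dn/m)$. In the basic setting with $m\asymp\sqrt n$, we thus obtain the rate $n^{-1/2}$ in probability with $\tilde{\mathcal O}(\sqrt n)$ memory and $\tilde{\mathcal O}(n)$ time per machine. Theorem 1 of Liu et al. (2021) gives this rate in expectation with $\mathcal O(n)$ memory and $\mathcal O(n^{1.5})$ time. Their Remark 4 raises linear time as a goal.

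### 4.2 Optimal Learning Rates for $r>1/2$

**Theorem 2.** *Let $1/2<r\le1$. For any number of machines, each of DSL-RF and DSL-RF-CM satisfies, with probability at least $1-\delta$,*
$$\|\hat f-f_\rho\|_\rho^2+\lambda\|\hat f-f_\rho\|_K^2\le C\lambda^{2r}\log(4/\delta).$$
*Both read each sample at most once, and every machine stores and communicates $\tilde{\mathcal O}(d)$ words. The parallel running time of DSL-RF-CM is $\tilde{\mathcal O}(d(n/m+1/\lambda))$. DSL-RF has the same time bound if $K$ can be evaluated in unit time, and $d$ times this bound otherwise.*

**Remark 1.** For $r>1/2$, the algorithms broadcast $\tilde{\mathcal O}(d)$ unlabeled inputs, which DKRR-RF does not. Their output is a kernel expansion on these inputs. If $K$ has no closed form, one can predict by averaging (2) over $\lceil\lambda^{-2r}\rceil$ fresh features. This stays within the memory bound and adds at most $\lambda^{2r}\|\hat f\|_K^2$ to the mean squared error.

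**Remark 2.** The range considered by Liu et al. contains one point with $2r+\gamma=1$, namely $r=1/2$, $\gamma=0$. There, condition (6) costs a factor $\Lambda^8$ in the rate.

### 4.3 Optimality of the Memory

**Theorem 3.** *Let $r,\gamma\in(0,1]$, and let $s\ge1$ be an integer. There are $\psi$, $\varrho$ and $\rho_{\mathcal X}$, on sets with $\mathcal O(s)$ elements, that satisfy Assumption 1 with $c_0=1$ and have the following property. Consider any sample size and any learner whose predictor is determined by $s$ stored bits and a public random string. For some $\rho$ satisfying Assumption 2 with $R=1$ and $|y|\le1$, with probability at least $1/2$,*
$$\|\hat f-f_\rho\|_\rho^2\ge\tfrac14(32s)^{-2r/\gamma}.$$

Hence the machine that holds a minimax-optimal predictor needs $\Omega(n^{\gamma/(2r+\gamma)})$ bits. Points in this example take $\mathcal O(\log s)$ bits, so words and bits differ only by logarithmic factors. Theorems 1 and 2 also match the lower bound, up to logarithms, at smaller memory budgets, by taking $\lambda$ larger.

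### 4.4 Compared with the Related Work

**Comparisons of the Time and Space Complexities.** Table 1 lists the costs of attaining the minimax rate. The smallest earlier space bound in it is $\min\{d^2,M\}$. Ours is smaller by a power of $n$ whenever $\gamma>0$ and $(r,\gamma)\ne(1/2,1)$. In the basic setting, single-machine SGD-RF already has space $\tilde{\mathcal O}(\sqrt n)$.

Table 1: Costs per machine for $r\in[1/2,1]$, with $\lambda$ and $M$ as in (1) and $d\asymp\lambda^{-\gamma}$. Logarithms are omitted. A dagger marks methods that in general reread the data; the stored data are not counted.

| Method | Partitions $m$ | Type | Space | Time | Communication |
|---|---|---|---|---|---|
| KRR-RF (Rudi & Rosasco, 2017) | 1 | probability | $M^2$ | $nM^2$ | / |
| SGD-RF† (Carratino et al., 2018) | 1 | mixed | $M$ | $M\lambda^{-2r-1}$ | / |
| FALKON-BLESS† (Rudi et al., 2018) | 1 | probability | $d^2$ | $nd$ | / |
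| DKRR-RF (Liu et al., 2021) | $n\lambda$ | expectation | $Mn/m$ | $M^3+M^2n/m$ | $M$ |
| DKRR-RF-CM (Liu et al., 2021) | $(n\lambda)^{\frac{p+1}{p+2}}$ | probability | $Mn/m$ | $M^3+M^2n/m$ | $pM$ |
| **DSL-RF**, $r=1/2$ | $n\lambda$ | probability | $d$ | $dn/m$ | $d$ |
| **DSL-RF**, $r>1/2$ | $n\lambda$ | probability | $d$ | $d^2n/m$ | $d$ |
| **DSL-RF-CM**, $r>1/2$ | $n\lambda$ | probability | $d$ | $dn/m$ | $d$ |

**Novelty and Proof Techniques.** Several ingredients are known:

- The buffer hierarchy comes from quantile sketches (Munro & Paterson, 1980; Karnin et al., 2016). A related scheme compresses distributions (Shetty et al., 2022).
- Repeated sparsification by leverage scores appears in Kelner & Levin (2013) and Calandriello et al. (2017). Estimating a diagonal with random signs is due to Bekas et al. (2007).
- Our analysis of FIT follows Cesa-Bianchi et al. (1996) and Bach & Moulines (2013). Jain et al. (2018) study the averaging of independent SGD runs.
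- Dai et al. (2014) use fresh features for unbiased estimates, and Bach (2017) exploits the symmetry between features and quadrature nodes.
- The median rule is that of Nemirovsky & Yudin (1983); see also Hsu & Sabato (2016).
- Theorem 3 is a standard entropy argument, used for the same purpose by Zhang & Simon (2022).

*Compared with Calandriello et al. (2017) and Rudi et al. (2018).* Those samplers obtain multiplicative score estimates from a stored Gram matrix. Proposition 1 works with additive estimates and matches the length of each SGD run to the weight of its buffer. The whole selection then takes $\tilde{\mathcal O}(1/\lambda)$ samples, $\tilde{\mathcal O}(d/\lambda)$ time and $\tilde{\mathcal O}(d)$ memory, which is the budget of one local machine.

*Compared with Liu et al. (2021) and Li et al. (2023).* Those analyses exploit smoothness $r>1/2$ by using more features than the effective dimension. We use a different estimator, which alternates between features and centers. The centers are selected for the sum of the true and the thinned kernel. This makes the transfer in (5) stable and gives a contraction (Proposition 6).

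## 5 CONCLUSION

Distributed learning with random features can attain the minimax rate in one pass, with memory nearly linear in the effective dimension on every machine. This amount is optimal up to logarithms. Our results are theoretical, and we have not tried to reduce the logarithmic factors. It remains open whether, for $r>1/2$, the same memory suffices without sharing any inputs, and whether the algorithm can adapt to unknown $r$ and $\gamma$ at the same cost.

## A APPENDIX: NOTATION AND PRELIMINARY

We write $A+t$ for $A+tI$, and $\preceq$ for the order on self-adjoint operators. Condition (6) ensures that $1/n\le\mu\le\kappa\lambda$, that $d/n\le C\lambda^{2r}$, and that $B,U\ge1$ in Algorithm 2. The resource bounds were established in Section 3, given Proposition 1. It remains to prove that proposition and the error bounds.

**Lemma 1** (Smale & Zhou, 2007, Lemma 2). *Let $\xi_1,\dots,\xi_N$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le b$ and $\mathbb E\|\xi_i\|^2\le v$. With probability at least $1-\delta$,*
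$$\Big\|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2b\log(2/\delta)}N+\sqrt{\frac{2v\log(2/\delta)}N}.$$

**Lemma 2** (Oliveira, 2010, Lemma 1). *Let $\xi_1,\dots,\xi_N$ be i.i.d. in a Hilbert space, with $\|\xi_i\|^2\le b$ and $\mathbb E\,\xi_i\otimes\xi_i\preceq I$. For an absolute constant $c>0$,*
$$\mathbb P\Big(\Big\|\frac1N\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|>\frac14\Big)\le4N^2e^{-cN/b}.$$

**Lemma 3** (Tropp, 2012, Theorem 4.1). *For fixed self-adjoint operators $A_i$ on a space of dimension $N$ and independent uniform signs $\epsilon_i$,*
$$\mathbb P\Big(\Big\|\sum_i\epsilon_iA_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\|\sum_iA_i^2\|}\Big).$$

**Lemma 4.** *(a) Suppose $G$ independent nonnegative variables have second moments at most $v$. With probability at least $1-\delta/4$, more than half of them are at most $2\sqrt v$.*

*(b) If more than half of the candidates lie within distance $t$ of a point, their median lies within distance $3t$ of it.*

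*Proof.* (a) Each variable exceeds $2\sqrt v$ with probability at most $1/4$. Hoeffding's inequality bounds the failure probability by $e^{-G/8}\le\delta/4$.

(b) Call a candidate good if it is within $t$ of the point. The ball of radius $2t$ about a good candidate contains a majority. So the ball of radius $2t$ about the median contains a majority too, and hence a good candidate. □

**Lemma 5.** *For positive trace-class operators $L$ and $F$,*
$$\operatorname{Tr}(F(F+\mu)^{-1})\le2\operatorname{Tr}(L(L+\mu)^{-1})+2\operatorname{Tr}((L+\mu)^{-1}F).$$

*Proof.* Let $\Pi$ project onto the eigenspaces of $L$ with eigenvalue greater than $\mu$. Its rank is at most $2\operatorname{Tr}(L(L+\mu)^{-1})$, and $(I-\Pi)/\mu\preceq2(L+\mu)^{-1}$. Split the trace using $I=\Pi+(I-\Pi)$. Bound $F(F+\mu)^{-1}$ by $I$ in the first part and by $F/\mu$ in the second. □

## B APPENDIX: ANALYSIS OF THE SET-UP

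Write $\chi_v=\chi(\cdot,v)\in L^2(P)$, and define $L=\int\chi_v\otimes\chi_v\,dQ$, $\hat L=\int\chi_v\otimes\chi_v\,d\hat Q$ and $H=L+\mu$.

**Proposition 1.** *THIN uses $\mathcal O(\Lambda^8/\mu)$ draws, $\mathcal O(d\Lambda^4)$ words and $\tilde{\mathcal O}(d/\mu)$ time. If $\operatorname{Tr}(LH^{-1})\le d$, then with probability at least $1-\delta/4$,*
$$\|H^{-1/2}(\hat L-L)H^{-1/2}\|\le\tfrac12,\qquad\operatorname{Tr}(\hat L(\hat L+\mu)^{-1})\le10d.$$

*Proof.* **Resources.** Compactions preserve the total weight, which ends at one. They therefore occur only at levels $l<h$, and $h=\mathcal O(\Lambda)$. The memory is $\mathcal O(kh)=\mathcal O(d\Lambda^4)$.

For large $C_2$ we have $ka_l/\mu\ge k/(2C_1\Lambda)\ge1$, so
$$ka_l/\mu\le T_l\le2ka_l/\mu.\tag{7}$$
At most $1/a_l$ items enter buffer $l$, so it is compacted at most $2/(ka_l)$ times. Level $l$ thus uses at most $4J/\mu$ draws from $P$, and each costs $\mathcal O(k)$ operations. Since $J=\mathcal O(\Lambda^7)$, the resource bounds follow.

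**Accuracy of the scores.** Fix a compaction at level $l$ and condition on the items in the buffer. Put
$$F=a_l\sum_{i\le k}\chi_{v_i}\otimes\chi_{v_i},\qquad\tau_i=a_l\langle\chi_{v_i},(F+\mu)^{-1}\chi_{v_i}\rangle.$$
Let $\Sigma=\mathbb E[\varphi(u)\varphi(u)^\top]$, so that $0\preceq\Sigma\preceq I$, and let $b=ka_l/\mu$. The Gram matrix of the vectors $\sqrt{a_l}\chi_{v_i}$ is $ka_l\Sigma$. Hence $\tau_i=[b\Sigma(I+b\Sigma)^{-1}]_{ii}$.

Step 2 returns $w=Ws$, where $W$ is a product of $T_l$ independent contractions and is independent of $s$. Thus $\mathbb EW=(I-\Sigma)^{T_l}$ and $\mathbb E\hat\tau_i=[I-(I-\Sigma)^{T_l}]_{ii}$. For $x\in[0,1]$, (7) gives
$$\frac{bx}{1+bx}\le1-(1-x)^{T_l}\le\min\{1,2bx\}\le\frac{4bx}{1+bx}.$$
Therefore $\tau_i\le\mathbb E\hat\tau_i\le4\tau_i$.

Next, $s_iw_i=W_{ii}+\sum_{j\ne i}W_{ij}s_is_j$, with $|W_{ii}|\le1$ and $\sum_jW_{ij}^2\le1$. Applying Hoeffding's lemma first to the signs and then to $W_{ii}$ gives $\mathbb E\exp(t(s_iw_i-\mathbb EW_{ii}))\le e^{t^2}$. Consequently,
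$$\mathbb P(|\hat\tau_i-\mathbb E\hat\tau_i|>\theta/2)\le2e^{-J\theta^2/16}.$$
A compaction computes $k$ scores and deletes $k/4$ items, so there are at most $4M_0$ scores in total. For large $C_3$, with probability at least $1-\delta/16$, all of them satisfy
$$\tau_i-\theta\le\hat\tau_i\le4\tau_i+\theta.\tag{8}$$
This leaves a margin of $\theta/2$, which is used in Appendix F.

**Induction over the levels.** Let $L_l$ be the weighted sum of $\chi_v\otimes\chi_v$ over two sets of items: those that finish in buffers below $l$, with their final weights, and all those that ever enter buffer $l$, with weight $a_l$. Then $L_0$ is the empirical operator of the $M_0$ draws, and $L_h=\hat L$. We show that
$$\|H^{-1/2}(L_l-L)H^{-1/2}\|\le\frac14+\frac l{4h},\qquad\operatorname{Tr}(H^{-1}L_l)\le3d+\frac{ld}h.\tag{9}$$

The variable $\|H^{-1/2}\chi_v\|^2$ is at most $1/\mu$ and has mean at most $d$. For large $C_1$, Lemmas 2 and 1 give (9) at $l=0$ with probability at least $1-\delta/8$.

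Now fix $l<h$. Condition on the initial items, all randomness at levels below $l$, and the score computations at level $l$. Both members of a pair leave buffer $l$ whatever the coin shows. The pairs at level $l$ are therefore determined, while their coins are still independent and uniform. Suppose that (9) and (8) hold at level $l$.

At each compaction of this level, $F\preceq L_l$. Hence $F+\mu\preceq\frac32H$, and by Lemma 5,
$$\sum_i\tau_i=\operatorname{Tr}(F(F+\mu)^{-1})\le2d+8d=10d.$$
Since $k\ge20d/\theta$, at least $k/2$ items have $\tau_i\le\theta$, and these have $\hat\tau_i\le5\theta$. Every removed item therefore has $\hat\tau_i\le5\theta$, and so $\tau_i\le6\theta$. For such an item, the rank-one operator $Y_i=a_l(H^{-1/2}\chi_{v_i})\otimes(H^{-1/2}\chi_{v_i})$ satisfies
$$\|Y_i\|=\operatorname{Tr}Y_i\le\tfrac32\tau_i\le9\theta.$$

Summing over all pairs $(i,j)$ at level $l$, with independent signs $\epsilon_{ij}$,
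$$H^{-1/2}(L_{l+1}-L_l)H^{-1/2}=\sum_{(i,j)}\epsilon_{ij}(Y_i-Y_j).$$
An item lies in at most one of these pairs. Thus
$$\sum_{(i,j)}(Y_i-Y_j)^2\preceq18\theta\,H^{-1/2}L_lH^{-1/2}\preceq27\theta I,\qquad\sum_{(i,j)}(\operatorname{Tr}Y_i-\operatorname{Tr}Y_j)^2\le36\theta d.$$
The $Y_i$ act on a fixed space of dimension at most $M_0$. Apply Lemma 3 to the sum and to its trace. The probability that the norm exceeds $1/(4h)$ or the trace exceeds $d/h$ is at most
$$2M_0e^{-1/(864\theta h^2)}+2e^{-d/(72\theta h^2)}\le\frac\delta{16h}$$
for large $C_2$. Outside this event, (9) holds at level $l+1$.

The failure probabilities sum to at most $\delta/4$. The two claims follow from (9) at $l=h$ and Lemma 5. □

From now on, $\hat L=SS^*$ is the integral operator of the thinned kernel $\hat K(x,x')=\phi(x)^\top\phi(x')$, and $\hat C=S^*S=\mathbb E[\phi(x)\phi(x)^\top]$.

**Proposition 2.** *With probability at least $1-\delta/2$, the set-up satisfies*
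$$L_K+\mu\preceq2(\hat L+\mu),\qquad\operatorname{Tr}(\hat C(\hat C+\mu)^{-1})\le10d,\tag{10}$$
*and, for all $f\in\mathcal H_K$ and all $w$,*
$$\Big|\|V(f+Sw)\|^2-\|f+Sw\|_\rho^2\Big|\le\tfrac12\|f+Sw\|_\rho^2+\mu\big(\|f\|_K^2+\|w\|^2\big).\tag{11}$$

*Proof.* Proposition 1 applied to the first call gives (10). Condition on its output, and put $\bar\varrho=(\varrho+\hat\varrho)/2$.

Define $\Psi:L^2(\bar\varrho)\to L^2(\rho_{\mathcal X})$ by $\Psi g=\int g(\omega)\psi(\cdot,\omega)\,d\bar\varrho$. The operator of the second call is $\Psi^*\Psi$. It has the same nonzero eigenvalues as $\Psi\Psi^*=(L_K+\hat L)/2$. Its effective dimension at $\mu$ is therefore at most
$$\operatorname{Tr}\big((L_K+\hat L)(L_K+\hat L+\mu)^{-1}\big)\le\mathcal N(\mu)+\operatorname{Tr}(\hat L(\hat L+\mu)^{-1})\le11d.$$
Proposition 1 now gives, with probability at least $1-\delta/4$ and for all $g$,
$$\big|\|V\Psi g\|^2-\|\Psi g\|_\rho^2\big|\le\tfrac12\|\Psi g\|_\rho^2+\tfrac\mu2\|g\|^2.$$
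The function $f+Sw$ lies in the space with kernel $(K+\hat K)/2$, where its squared norm is at most $2(\|f\|_K^2+\|w\|^2)$ (Aronszajn, 1950). It therefore equals $\Psi g$ pointwise for some $g$ obeying the same bound (Steinwart & Christmann, 2008, Theorem 4.21). This proves (11). □

In Appendices C and D we condition on a set-up satisfying (10) and (11). All later samples and draws are independent of it.

## C APPENDIX: PROOF OF THEOREM 1

### C.1 Error Decomposition for FIT

Write $|w|^2=\|Sw\|_\rho^2+\mu\|w\|^2$. For $e\in L^2(\rho_{\mathcal X})$, define
$$\mathcal A(e)=\min_{f\in\mathcal H_K}\big\{\|f-e\|_\rho^2+\mu\|f\|_K^2\big\}=\mu\langle e,(L_K+\mu)^{-1}e\rangle_\rho.$$
Let $w_e$ minimize $\|Sw-e\|_\rho^2+\mu\|w\|^2$. By (10), the minimum is
$$A_e:=\mu\langle e,(\hat L+\mu)^{-1}e\rangle_\rho\le2\mathcal A(e).\tag{12}$$

**Proposition 3.** *Let the pairs $(x,\tilde y)$ be i.i.d., with $x\sim\rho_{\mathcal X}$, $\mathbb E[\tilde y\mid x]=e(x)$ and $\operatorname{Var}(\tilde y\mid x)\le\sigma^2$. The output $w$ of $\mathrm{FIT}_B$ satisfies*
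$$\mathbb E|w-w_e|^2\le28\mathcal A(e)+\frac{90\sigma^2d}{BT},\qquad\mathbb E\big[\|Sw-e\|_\rho^2+\mu\|w\|^2\big]\le60\mathcal A(e)+\frac{180\sigma^2d}{BT}.$$

*Proof.* Recursion (3) is linear in the labels. So $w$ is the sum of a signal part, with labels $e(x_t)$, and a noise part, with labels $\varepsilon_t=\tilde y_t-e(x_t)$. In each part we write $\phi_t=\phi(x_t)$, and $\bar w$ for the averaged iterate of one block.

**Signal part.** Put $b_t=e(x_t)-w_{t-1}^\top\phi_t$ and $b_t'=e(x_t)-w_e^\top\phi_t$. Then
$$\|w_t-w_e\|^2-\|w_{t-1}-w_e\|^2\le b_t(b_t'-b_t)+\tfrac14b_t^2\le b_t'^2-\tfrac12b_t^2.$$
Summing and taking expectations gives, for $t\le T$,
$$\mathbb E\|w_t-w_e\|^2+\tfrac12\sum_{j<t}\mathbb E\|Sw_j-e\|_\rho^2\le\|w_e\|^2+T\|Sw_e-e\|_\rho^2=TA_e.$$
By convexity, $\mathbb E\|S\bar w-e\|_\rho^2\le2A_e$ and $\mu\,\mathbb E\|\bar w-w_e\|^2\le A_e$. Hence $\mathbb E|\bar w-w_e|^2\le7A_e$. By convexity again, the same bound holds for the average over blocks.

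**Noise part.** Here $\mathbb Ew_t=0$. We also have $\mathbb E[w_tw_t^\top]\preceq\sigma^2I$ by induction, because
$$\mathbb E[w_tw_t^\top\mid x_t]\preceq\sigma^2\big(I-\tfrac12\phi_t\phi_t^\top\big)^2+\tfrac14\sigma^2\phi_t\phi_t^\top\preceq\sigma^2I.$$
It follows that $\mathbb E[(\varepsilon_t-w_{t-1}^\top\phi_t)^2\mid x_t]\le2\sigma^2$.

Write $w_t=(I-\hat C/2)w_{t-1}+\xi_t/2$, where $\xi_t=(\varepsilon_t-w_{t-1}^\top\phi_t)\phi_t+\hat Cw_{t-1}$. The $\xi_t$ are martingale differences. Centering does not increase a second moment, so (10) gives
$$\mathbb E\|(\hat C+\mu)^{-1/2}\xi_t\|^2\le2\sigma^2\operatorname{Tr}(\hat C(\hat C+\mu)^{-1})\le20\sigma^2d.$$
Unrolling the recursion,
$$\bar w=\frac1T\sum_{t=1}^{T-1}\Gamma_t\xi_t,\qquad\Gamma_t=\frac12\sum_{j=0}^{T-1-t}(I-\hat C/2)^j.$$
The matrix $\Gamma_t$ commutes with $\hat C$, and $0\preceq(\hat C+\mu)\Gamma_t\preceq\frac32I$. Orthogonality of the martingale differences gives $\mathbb E|\bar w|^2\le45\sigma^2d/T$. Averaging $B$ independent centered blocks divides this by $B$.

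Combining the two parts with (12) proves the first bound. The second follows from the first and (12). □

### C.2 Proof of Theorem 1

For $r\le1/2$ and $t\ge0$ we have $t^{2r}\mu^{1-2r}\le t+\mu$. Hence $\mathcal A(f_\rho)\le R^2\mu^{2r}$. Also $BT\ge n/(8G)$. By Proposition 3 with $e=f_\rho$ and $\sigma=1$, each candidate satisfies
$$\mathbb E|w-w_e|^2\le C(\lambda^{2r}+Gd/n)\le C\lambda^{2r}\log(4/\delta).$$
By (11) with $f=0$,
$$\tfrac12|w|^2\le\|VSw\|^2+2\mu\|w\|^2\le3|w|^2.$$
Lemma 4 therefore gives $|\hat w-w_e|^2\le C\lambda^{2r}\log(4/\delta)$ with probability at least $1-\delta/4$. Together with (12) and Proposition 2, this proves the theorem. □

## D APPENDIX: PROOF OF THEOREM 2

### D.1 Error Decomposition for the Refinement

Let $C_K=\mathbb E[K(x,\cdot)\otimes K(x,\cdot)]$ act on $\mathcal H_K$, so that $\langle f,C_Kf\rangle_K=\|f\|_\rho^2$ and $\|C_K\|\le1$. By Assumption 2 and the polar decomposition of the inclusion $\mathcal H_K\to L^2(\rho_{\mathcal X})$, we may identify $f_\rho$ with $C_K^{r-1/2}g'$, where $\|g'\|_K\le R$. In particular, $\|f_\rho\|_K\le R$.

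Let $V^*$ be the adjoint of $V$ restricted to $\mathcal H_K$. Then $f_\alpha=V^*\alpha$, $\mathbf K=VV^*$ and $\|f_\alpha\|_K^2=\mathbb E(\alpha^\top z(\omega))^2$. We measure progress by
$$\Delta(\alpha)=\|(\mathbf K+\lambda)\alpha-Vf_\rho\|.$$

**Proposition 4.** *For every $\alpha$, the error $e=f_\rho-f_\alpha$ satisfies*
$$\|e\|_\rho^2+\lambda\|e\|_K^2\le4\Delta(\alpha)^2+8R^2\lambda^{2r}.$$

*Proof.* Put $W=V^*V+\lambda$. Since $\mu\le\lambda/2$, (11) with $w=0$ gives $C_K+\lambda\preceq2W$. We have
$$We=\lambda f_\rho-V^*\big[(\mathbf K+\lambda)\alpha-Vf_\rho\big],\qquad\|W^{-1/2}V^*\|\le1.$$
Therefore
$$\|W^{1/2}e\|_K\le\sqrt2\lambda\|(C_K+\lambda)^{-1/2}C_K^{r-1/2}g'\|_K+\Delta(\alpha)\le\sqrt2R\lambda^r+\Delta(\alpha).$$
The last step uses $t^{r-1/2}(t+\lambda)^{-1/2}\le\lambda^{r-1}$ for $t\ge0$. Squaring and using $C_K+\lambda\preceq2W$ once more proves the claim. □

**Proposition 5.** *For fixed $c$, we have $\mathbb E\|(\mathbf K+\lambda)\,\mathrm{SOLVE}(c)-c\|^2\le10\kappa\|c\|^2$.*

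*Proof.* By linearity, take $\|c\|=1$. Put $z_t=z(\omega_t)$ and $A_t=(z_tz_t^\top+\lambda)/2$. Then $\frac\lambda2I\preceq A_t\preceq I$ and $\beta_t=(I-A_t)\beta_{t-1}+c/2$. By induction, $\|\beta_t\|\le1/\lambda$. Since $(I-A_t)^2\preceq I-A_t$,
$$\|\beta_t\|^2\le\|\beta_{t-1}\|^2-\tfrac12(z_t^\top\beta_{t-1})^2+\tfrac1\lambda+\tfrac14.$$
Hence $\sum_{t\le T}(z_t^\top\beta_{t-1})^2\le3T/\lambda$.

The vectors $\xi_t=(\mathbf K-z_tz_t^\top)\beta_{t-1}$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\mathbb E(z_t^\top\beta_{t-1})^2$. Summing (4) over $t\le T$ gives
$$(\mathbf K+\lambda)\,\mathrm{SOLVE}(c)-c=\frac1T\Big(\sum_{t\le T}\xi_t-2\beta_T\Big).$$
The second moment of the right side is at most $6/(T\lambda)+8/(T\lambda)^2\le10\kappa$. □

**Proposition 6.** *Let $\kappa$ be a sufficiently small absolute constant. For fixed $\alpha$, a step with $B$ blocks satisfies*
$$\mathbb E\Delta(\alpha^+)^2\le\tfrac12\Delta(\alpha)^2+R^2\lambda^{2r}+\frac{Cd}{BT}.\tag{13}$$
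*Moreover, $\mathcal M(\alpha):=\mathbb E\alpha^+$ is an affine function of $\alpha$, and*
$$\Delta(\mathcal M(\alpha))^2\le\tfrac12\Delta(\alpha)^2+R^2\lambda^{2r}.\tag{14}$$

*Proof.* In this proof $C'$ denotes absolute constants that do not depend on $\kappa$. Put
$$e=f_\rho-f_\alpha,\qquad b=(\mathbf K+\lambda)\alpha-Vf_\rho,\qquad\eta=V(Sw-e).$$
Since $Ve=\lambda\alpha-b$, the argument of SOLVE in (5) is $c=\eta-b$. Consequently,
$$(\mathbf K+\lambda)\alpha^+-Vf_\rho=\eta+\big[(\mathbf K+\lambda)\,\mathrm{SOLVE}(c)-c\big].$$
The draws of SOLVE are independent of $c$, so Proposition 5 gives
$$\mathbb E\Delta(\alpha^+)^2\le(2+40\kappa)\,\mathbb E\|\eta\|^2+40\kappa\Delta(\alpha)^2.\tag{15}$$

The labels in (5), and also the labels $y-f_\alpha(x)$, have conditional mean $e(x)$. Their conditional variance is at most
$$\sigma^2=1+\|f_\alpha\|_K^2/q\le1+2R^2+2\|e\|_K^2/q.$$
We have $\mathcal A(e)\le\mu\|e\|_K^2$ and $d/(qBT)\le\mu$. By (11) and Proposition 3,
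$$\mathbb E\|\eta\|^2\le C'\Big(\mu\|e\|_K^2+\frac{\sigma^2d}{BT}\Big)\le C'\Big(3\mu\|e\|_K^2+\frac{(1+2R^2)d}{BT}\Big).$$
Proposition 4 and $\mu\le\kappa\lambda$ give $\mu\|e\|_K^2\le8\kappa(\Delta(\alpha)^2+R^2\lambda^{2r})$. Substituting in (15),
$$\mathbb E\Delta(\alpha^+)^2\le C'\kappa\big(\Delta(\alpha)^2+R^2\lambda^{2r}\big)+\frac{Cd}{BT}.$$
Choosing $\kappa$ with $C'\kappa\le1/2$ proves (13).

Given its inputs, FIT is linear in the labels. Given its independent draws, SOLVE is linear in $c$. Hence $\mathbb E\alpha^+$ is unchanged if the labels are replaced by $e(x)$, and it is affine in $\alpha$. For these noiseless labels, the argument above applies with $\sigma=0$, and the term $Cd/(BT)$ disappears. Since $\Delta^2$ is convex, Jensen's inequality gives (14). □

### D.2 Proof of Theorem 2

Let $\alpha^0=0,\dots,\alpha^p$ be a run of width $B$. We have $\Delta(0)\le R$ and $2^{-p}\le n^{-2}\le\lambda^{2r}$. The block counts satisfy
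$$\sum_{t=1}^p\frac{2^{-(p-t)}}{B_t}\le\frac1{Bp}\sum_{j\ge0}(3/4)^j=\frac4{Bp}.$$
Each step uses fresh randomness, and $\mathcal M$ is affine, so $\mathbb E\alpha^t=\mathcal M(\mathbb E\alpha^{t-1})$. Iterating (13) and (14) gives
$$\mathbb E\Delta(\alpha^p)^2\le C\Big(\lambda^{2r}+\frac d{BpT}\Big),\qquad\Delta(\mathbb E\alpha^p)^2\le C\lambda^{2r}.$$

In either algorithm, a candidate $\bar\alpha$ is the average of $A$ independent runs of width $B$, where $AB=U\ge n/(32GpT)$. The bias–variance decomposition yields
$$\mathbb E\Delta(\bar\alpha)^2\le\Delta(\mathbb E\alpha^p)^2+\frac1A\,\mathbb E\Delta(\alpha^p)^2\le C\Big(\lambda^{2r}+\frac{Gd}n\Big)\le C\lambda^{2r}\log(4/\delta)=:v.$$
By Lemma 4(a), with probability at least $1-\delta/4$, more than half of the candidates have $\Delta\le2\sqrt v$.

It remains to check the norm used for the median. Put $\alpha_*=(\mathbf K+\lambda)^{-1}Vf_\rho$. Condition on the candidates, and let $a=\bar\alpha-\alpha_*$ for one of them. Then $\Delta(\bar\alpha)=\|(\mathbf K+\lambda)a\|$, and
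$$\|z(\omega)z(\omega)^\top a\|\le\frac{\Delta(\bar\alpha)}\lambda,\qquad\mathbb E\|z(\omega)z(\omega)^\top a\|^2\le a^\top\mathbf Ka\le\frac{\Delta(\bar\alpha)^2}\lambda.$$
For large $C_3$, Lemma 1 and a union bound show that, with probability at least $1-\delta/4$, all $G$ candidates satisfy
$$\tfrac12\Delta(\bar\alpha)\le\|(\hat{\mathbf K}+\lambda)(\bar\alpha-\alpha_*)\|\le\tfrac32\Delta(\bar\alpha).$$
Lemma 4(b) now gives $\Delta(\hat\alpha)\le18\sqrt v$, and Proposition 4 gives the claimed bound. Including the set-up, the total failure probability is at most $\delta$. □

## E APPENDIX: PROOF OF THEOREM 3

Let $N$ be a power of two with $16s\le N<32s$, and put $\nu=N^{-1/\gamma}\le1/N$. Let $\rho_{\mathcal X}$ be uniform on $\{1,\dots,N\}$. Let $\Omega=\{0,\dots,N\}$, with $\varrho(\{j\})=\nu$ for $j\ge1$. Set $\psi(\cdot,0)=0$, and let $(\psi(x,j))_{x,j\ge1}$ be a Hadamard matrix.

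Its columns form an orthonormal basis of $L^2(\rho_{\mathcal X})$. Hence $L_K=\nu I$ and
$$\mathcal N(t)=\frac{N\nu}{\nu+t}\le N(\nu/t)^\gamma=t^{-\gamma}.$$
For $\epsilon\in\{\pm1\}^N$, let $y=f_\epsilon(x)=\nu^r\epsilon_x$. This satisfies Assumption 2 with $R=1$.

Draw $\epsilon$ uniformly, and fix the public random string. The learner can output at most $2^s$ functions. For each of them, the number of points at which its sign differs from $\epsilon$ is binomial with parameters $N$ and $1/2$; we count zero as positive. By Hoeffding's inequality, this number is below $N/4$ with probability at most $e^{-N/8}$.

Thus, with probability at least $1-2^se^{-2s}\ge1/2$, every possible output has squared error at least $\nu^{2r}/4\ge\frac14(32s)^{-2r/\gamma}$. Averaging over the public string and then choosing the worst $\epsilon$ proves the theorem. □

## F APPENDIX: FINITE PRECISION

Use fixed-point numbers with $b=C\Lambda^2$ bits on each side of the binary point, and evaluate $\psi$, and $K$ if it is used, to this precision.

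In THIN, the weights are dyadic and hence exact. Every update of $w$ is a contraction, so rounding changes a score by at most $n^{\mathcal O(1)}2^{-b}\le\theta/2$. This is within the margin left in (8). Propositions 1 and 2 therefore remain valid.

After the set-up, compare the computation with an exact one that uses the same atoms, samples and draws. Each update in (3) or (4) applies a contraction to the state and adds a bounded linear function of the label or of $c$. Each chain has at most $n$ updates. One step (5) thus multiplies magnitudes and accumulated errors by at most $n^{\mathcal O(1)}$, and a run multiplies them by at most $n^{\mathcal O(p)}=2^{\mathcal O(\Lambda^2)}$.

For large $C$, there is no overflow, and all candidates and all distances used by the median are accurate to $1/n$. This adds $\mathcal O(1/n)$ to the radius in Lemma 4(b). Since $1/n\le\lambda^r$, Theorems 1 and 2 hold with different constants. □
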